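# Inference with any weights: Half-sample intervals are valid without linearity or normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based standard errors for weighted effect estimates usually rest on a linearization in which the weights approach inverse assignment probabilities. Matching weights, and weights chosen after inspecting balance, need not admit one. Can their randomness be ignored? If not, does one method account for it however the weights were made? We show that it is enough to recompute the estimate on random halves of the units and report the central 95% of the results. Take arbitrary fixed potential outcomes and independent assignments with unknown probabilities bounded away from zero and one. Suppose the half-sample estimate is asymptotically median unbiased, and stays so when finitely many assignments are held fixed. Then the interval has limiting coverage of at least 94.9999%. No smoothness, limiting distribution, convergence rate, or restriction on dimension is required. For regular weights the interval agrees to first order with the residualized interval of Hartman, Hazlett and Sadeghpour, whose coverage we show can be arbitrarily low after matching. Model-based and superpopulation versions hold when no single unit dominates. The proofs use Gaussian isoperimetry, and they also turn the Efron–Stein variance bound into a coverage guarantee for leave-one-out standard errors.

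## 1 Introduction

Investigators build weights by modeling treatment, solving balancing programs, and matching, and they often revise these choices after checking balance. The resulting weights are complicated functions of the treatment assignment. Hartman, Hazlett and Sadeghpour (2025), henceforth HHS, ask whether this randomness must be carried into the final interval. They recommend the robust standard error from a weighted regression on treatment, covariates, and their interaction. Their design-based justification requires weights that are asymptotically equivalent to inverse assignment probabilities.

We ask what can be done without that requirement. Suppose we know only that a procedure is centered on its target. Is that enough for a valid interval? Can the interval be as short as the residualized one when the weights happen to be well behaved? The answer to both questions is yes, provided the centering does not hinge on a few units. The method is to hide a random half of the units, rerun the whole procedure, repeat, and take percentiles.

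Our main result, Theorem 1, bounds the design-based error rate of this interval for *every* estimator and *every* finite population. Apart from a universal remainder, the bound depends on the estimator only through its median bias. It is almost exactly the error rate of a linear, normally distributed estimator with the same bias. Theorem 2 gives the corresponding result for any framework with independent units. Theorem 3 treats intervals built from a leave-one-out standard error.

Half-sampling is an old device (McCarthy, 1969; Hartigan, 1969), but its existing justifications use symmetry or asymptotic linearity (Hartigan, 1975; Wu, 1990). The closest result in generality is the HulC of Kuchibhotla, Balakrishnan and Wasserman (2024), which also rests on median unbiasedness. At the 95% level it splits the data into five or six parts, and for regular estimators it is about 40% longer than the usual interval. To our knowledge, no interval of the usual length has been shown to be valid at this level of generality.

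## 2 Background

### 2.1 Notation and assumptions

Units $i=1,\dots,n$ have covariates $X_i$, a binary treatment $Z_i$, and an outcome $Y_i=Y_i(Z_i)$, with no interference. We fix $\alpha\in(0,1)$. We write $G$ for a standard normal variable, $\Phi$ for its distribution function, and $\kappa=\Phi^{-1}(1-\alpha/2)$. In asymptotic statements, the population, the procedure, and the target may all change with $n$.

### 2.2 Weighting procedures

**Effect estimator.** Given weights that sum to one in each arm, HHS run the weighted version of Lin's (2013) regression of $Y$ on $Z$, centered features $\phi_i$, and their interaction. They report the coefficient $\hat\tau$ on $Z$ with its HC0 variance. Under exact balance, $\hat\tau$ is the weighted difference in means and the variance is

$$\hat V=\sum_i w_i^2\hat\epsilon_i^2, \tag{1}$$

where the $\hat\epsilon_i$ are the regression residuals. We call the resulting Wald interval the *residualized interval*.

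**Arbitrary procedures.** By a procedure we mean any measurable map from data to a real number, possibly using independent auxiliary randomness. It includes every step of the analysis: selecting features, tuning, matching, trimming, and outcome regression. When a step is infeasible, the procedure may return any default value.

## 3 Resampling frameworks: What does it mean to hide a unit?

Each framework considered by HHS has independent random elements $\xi_1,\dots,\xi_n$ and a fixed target $\theta$. To *hide* unit $i$ is to withhold everything that depends on $\xi_i$.

**Design-based.** Covariates and potential outcomes are fixed and arbitrary. The $\xi_i=Z_i$ are independent with unknown probabilities $\pi_i\in[\delta,1-\delta]$, where $\delta>0$. The usual target is the sample average treatment effect (SATE). Hiding a unit withholds $Z_i$ and $Y_i$ but not $X_i$, so the weights may still balance to the full-sample covariate means.

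**Model-based.** Covariates and treatments are fixed, and the $\xi_i=Y_i$ are independent. Hiding a unit withholds only its outcome.

**Superpopulation.** Here $\xi_i=(X_i,Z_i,Y_i)$ and the target is a population effect. Hiding a unit removes it entirely, so the balancing targets are recomputed too.

## 4 Quantifying uncertainty for arbitrary weights

### 4.1 Overview of the method

Draw independent fair coins $B_1,\dots,B_n\in\{0,1\}$, hide the units with $B_i=0$, and let $T$ be the estimate computed from what remains. Let $P^*$ denote probability over the coins and any auxiliary randomness, given the data. In practice $P^*$ is simulated; we treat it as exact. The *half-sample interval* is

$$\mathcal C=\{t:\ P^*(T\le t)\ge\alpha/2\ \text{ and }\ P^*(T\ge t)\ge\alpha/2\}. \tag{2}$$

We measure median bias by

$$b=|E\,\mathrm{sign}(T-\theta)|=|P(T>\theta)-P(T<\theta)|,$$

averaging over both the data and the coins. Our bounds use the function

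$$A(b)=P(|G+\eta|\ge\kappa),\quad\text{where }\eta>0\text{ solves }E\big[2\Phi(\min\{G+\eta,\kappa\})-1\big]=b. \tag{3}$$

This defines $A$ for $b<1-\alpha$, and we set $A(b)=1$ otherwise. The function is continuous and nondecreasing. Without the cap at $\kappa$, formula (3) would be the limiting error rate for a linear, asymptotically normal estimator with bias $b$. The cap matters very little. For $\alpha=0.05$,

$$A(0)<0.050001\qquad\text{and}\qquad A(0.1)<0.054.$$

The idea of the proofs is as follows. Let

$$U=P^*(T<\theta)+\tfrac12P^*(T=\theta).$$

The interval can miss only if $|\Phi^{-1}(U)|>\kappa$. Because $U$ averages over half-samples, it cannot be very sensitive to the data, however erratic $T$ is. When no unit dominates, the leave-one-out standard error of $\Phi^{-1}(U)$ is at most about one. An isoperimetric inequality then shows that $\Phi^{-1}(U)$ is no more dispersed than $G$. The argument never requires the half-sample distribution to estimate the sampling distribution.

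### 4.2 Design-based uncertainty

Let

$$b_k=\max_{|J|\le k}\ \max_{z_J\in\{0,1\}^J}\big|E[\mathrm{sign}(T-\theta)\mid Z_J=z_J]\big|.$$

This is the largest median bias that results from changing the assignment probabilities of at most $k$ prespecified units.

**Theorem 1.** *There are numbers $r_k\to0$, depending only on $\alpha$ and $\delta$, with the following property. For every $n$, every finite population, every $\pi\in[\delta,1-\delta]^n$, every procedure, every target $\theta$, and every $k\ge1$,*

$$P(\theta\notin\mathcal C)\le A(b_k)+r_k.$$

*In particular, if $b_k\to0$ as $n\to\infty$ for each fixed $k$, then $\limsup P(\theta\notin\mathcal C)\le A(0)$.*

Appendix A3 gives the proof. The investigator need not know or estimate $\pi$. The weights may be discontinuous in the data, may depend on the outcomes, and need not converge.

The conditioning in $b_k$ cannot be dropped. Let $\pi_1=\pi_2=2-\sqrt2$. Set $T=\theta+1$ if unit 1 or unit 2 is both kept and treated, and $T=\theta-1$ otherwise. Then $b=0$. But with probability $(\sqrt2-1)^2>0.17$ both units are untreated, and then $\mathcal C=\{\theta-1\}$.

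### 4.3 Model-based and superpopulation uncertainty

When $\xi_i$ can take rare values, the identity of an influential unit may depend on the data. We therefore measure influence directly. Let $U_i$ be defined like $U$, but conditionally on $B_i=0$, and put

$$m=E\max_i|U-U_i|.$$

The maximum is at most the largest Kolmogorov distance between the distribution of all half-sample estimates and that of the estimates omitting one given unit. That distance can be computed without knowing $\theta$.

**Theorem 2.** *There is a nondecreasing function $\omega$, depending only on $\alpha$, with $\omega(m)\to0$ as $m\to0$, such that for all independent $\xi_1,\dots,\xi_n$, every procedure, and every $\theta$,*

$$P(\theta\notin\mathcal C)\le A(b)+\omega(m).$$

The proof is in Appendix A2. The $\xi_i$ need not be identically distributed, and they may represent clusters.

### 4.4 Leave-one-out standard errors

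Investigators may prefer a standard error attached to the full-sample estimate. Let $\hat\tau_{(i)}$ be any statistic computed with unit $i$ hidden, and set

$$S^2=\sum_i(\hat\tau-\hat\tau_{(i)})^2,\qquad M=\max_i|\hat\tau-\hat\tau_{(i)}|.$$

This is itself a form of residualization. For quadratic balancing weights with a fixed target profile, including ridge and kernel versions, each arm's estimate is a least squares or ridge prediction. The usual deletion formula then gives $S^2=\sum_iw_i^2\hat\epsilon_i^2/(1-h_i)^2$, with residuals $\hat\epsilon_i$ and leverages $h_i$ from that fit. This is an HC3 analog of (1).

The Efron–Stein inequality says that $\mathrm{Var}(\hat\tau)\le E S^2$ (Efron and Stein, 1981; Boucheron, Lugosi and Massart, 2013, Theorem 3.1). A variance bound alone does not justify normal critical values. The next result does, under a stability condition.

**Theorem 3.** *Let $\hat\tau$ be a square-integrable function of independent $\xi_1,\dots,\xi_n$. Suppose there are constants $\sigma_n>0$ such that $E(S/\sigma_n-1)^2\to0$ and $M/\sigma_n\to0$ in probability. Then, for any median of $\hat\tau$,*

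$$\limsup P\big(|\hat\tau-\mathrm{med}(\hat\tau)|>\kappa S\big)\le\alpha.$$

*With the mean in place of the median, the bound is $P(|G+\eta'|\ge\kappa)$, where $E\min\{G+\eta',\kappa\}=0$. This is below $0.05002$ when $\alpha=0.05$.*

No asymptotic normality is assumed. Appendix A4 gives the proof.

### 4.5 Interval length and the relation to residualization

**Proposition 1.**

*(a) For every procedure and every $r>0$,*

$$P\big(\mathcal C\not\subset[\theta-r,\theta+r]\big)\le\frac2\alpha P(|T-\theta|>r).$$

*(b) Suppose that*

$$\hat\tau-\theta=\sum_i\psi_i+o_P(\sigma_n),\qquad T-\theta=\sum_i2B_i\psi_i+o_P(\sigma_n),$$

*where $\psi_i$ is a function of $\xi_i$. Suppose also that $\sum_i\psi_i^2/\sigma_n^2\to1$ and $\max_i|\psi_i|/\sigma_n\to0$ in probability. Then the endpoints of $\mathcal C$ are $\hat\tau\pm\kappa\sigma_n+o_P(\sigma_n)$.*

Part (a) says that the interval shrinks at the estimator's own rate, which need not be known.

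Part (b) covers regular weights. The model-assisted linearization used by HHS (see Deville and Särndal, 1992) has

$$\psi_i=\frac1n\left\{\frac{Z_i\epsilon_i(1)}{\pi_i}-\frac{(1-Z_i)\epsilon_i(0)}{1-\pi_i}\right\},$$

where the $\epsilon_i(z)$ are population regression residuals, and (1) estimates $\sum_i\psi_i^2$. When this linearization holds for the full and half samples, $\mathcal C$ is the residualized interval to first order. For the population average effect, $\psi_i$ gains the term $\gamma^\top(\phi_i-E\phi_i)/n$, where $\gamma$ is the interaction slope. Then $\mathcal C$ reproduces their superpopulation correction.

## 5 Applications

All three examples are design-based. Their proofs are in Appendix A5.

### 5.1 Nearest-neighbor matching

Consider an even number $\nu$ of sites. Each has one *hub* with $X=0\in\mathbb R^L$ and $L\ge2$ *leaves* at the standard basis vectors. Treatment is assigned by fair coins and has no effect. Hubs have outcome 0. Leaves have outcome $+1$ in half of the sites and $-1$ in the rest.

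Match each unit, with replacement, to its nearest neighbors in the other arm at the same site, averaging over ties. Drop sites that contain only one arm. A unit's weight is proportional to one plus its fractional number of uses as a match. Then run the residualized regression with $\phi=X$, centered at the full-sample mean.

**Proposition 2.** *As $\nu\to\infty$ with $L$ fixed, the coverage of the residualized interval tends to $2\Phi(\kappa/\sqrt{\lambda_L})-1$, where $\lambda_L\ge(L+2)/18$. The half-sample interval has limiting coverage at least $1-A(0)$.*

The weights here have bounded ratios, and the estimator is centered and asymptotically normal. Yet treating the weights as fixed gives arbitrarily low coverage when $L$ is large, because one hub's assignment moves many weights together. This does not contradict the derivation in HHS, since these weights do not approach inverse probabilities. It shows that their condition cannot simply be removed.

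### 5.2 Matching on a scalar with unknown propensity scores

Order the units by a scalar covariate. Impute $Y_j(z)$ by the outcome of the first kept unit $i\ge j$ with $Z_i=z$, or by zero if there is none. Let $T$ be the average imputed difference over all $n$ units.

**Proposition 3.** *Suppose the potential outcomes are uniformly bounded, $\sum_i|\pi_{i+1}-\pi_i|=o(\sqrt n)$, and $\liminf n\,\mathrm{Var}(T)>0$. Then $\mathcal C$ covers the SATE with limiting probability at least $1-A(0)$.*

This allows any monotone or Lipschitz propensity score on a bounded interval. The outcomes need not vary smoothly with the covariate.

### 5.3 Revising the weights after checking balance

A common workflow fits weights, inspects the remaining imbalances, adds poorly balanced terms, and refits (Imbens and Rubin, 2015, Chapter 13). Let $T^1,\dots,T^K$ be the candidate half-sample estimates and $D$ the vector of standardized diagnostics, with fixed dimensions. The reported estimate is $T=T^{a(D)}$ for a selection rule $a$.

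**Proposition 4.** *Suppose that*

$$\big(\sqrt n(T^1-\theta),\dots,\sqrt n(T^K-\theta),D\big)=\sum_iv_i(B_i,Z_i)+o_P(1),$$

*where $\max_i\sup\|v_i\|\to0$, $\sum_iEv_i\to0$, and $\sum_i\mathrm{Cov}(v_i)\to\Sigma$ with $\Sigma_{jj}>0$ for $j\le K$. Suppose also that $a$ is a fixed rule, satisfies $a(-d)=a(d)$, and is almost surely continuous under the limit law of $D$. Then $\mathcal C$ has limiting coverage at least $1-A(0)$.*

The expansion is the standard one when every candidate specification contains a correct assignment model. The symmetry condition holds for rules based on absolute imbalances or two-sided tests. The selected estimator is generally not asymptotically normal.

## 6 Discussion

Earlier methods for irregular estimators need more structure than Theorem 1 does. Matching has dedicated variance estimators under sampling models (Abadie and Imbens, 2006; Abadie and Spiess, 2022), and the ordinary bootstrap fails for it (Abadie and Imbens, 2008). Subsampling in the sense of Politis and Romano (1994) requires a limit law and a convergence rate.

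Within the design-based literature, Heng, Shen and Guo (2026) handle unknown propensity scores by taking a union of intervals over regenerated propensity estimates. Klosin and Roth (2026) study standard errors for general known designs. Park and Wager (2026) obtain conservative jackknife variances, including under interference. Theorem 3 addresses the further step from such a variance bound to coverage, for independent units.

Our tools come from probability and the analysis of Boolean functions. Lemma 1 adapts Bobkov's (1997) inequality, in the martingale style of Barthe and Maurey (2000), to differences computable from observed data. Tensorizing a Gaussian inequality with cubic errors follows De, Mossel and Neeman (2013). Lemma 4 is a form of the level-one inequality of Khot, Kindler, Mossel and O'Donnell (2007), whose Gaussian counterpart appears in Bakry and Ledoux (1996). The principle that linear threshold functions are extremal among functions with small influences is due to Mossel, O'Donnell and Oleszkiewicz (2010).

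The results answer the question about uncertainty in the weights in two parts. In the design-based framework it cannot always be ignored, even for an unbiased estimator in a randomized experiment. But rerunning the procedure on half-samples accounts for it, at no first-order cost when the residualized interval was already justified.

Three limitations remain. The interval does not remove bias, and the bias that matters is that of the half-sample estimator. Assignments must be independent across the units or clusters being hidden. Finally, the remainders $r_k$ and $\omega$ are uniform over procedures and populations, but our proof does not give their numerical values, and we report no simulations.

---

# Appendix

Write $I(u)=\Phi'(\Phi^{-1}(u))$ on $(0,1)$ and $I=0$ elsewhere. This function is continuous, concave on $[0,1]$, and satisfies $II''=-1$ on $(0,1)$.

For a function $f$ of independent $\xi_1,\dots,\xi_n$, *proxies* are functions $f_1,\dots,f_n$ such that $f_i$ does not depend on $\xi_i$. We put

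$$S_f^2=\sum_i(f-f_i)^2,\qquad M_f=\max_i|f-f_i|.$$

## A1 An isoperimetric inequality for leave-one-out differences

**Lemma 1.** *For each $a\in(0,1/2)$ there is a constant $C_a$ such that, if $g$ and its proxies take values in $[a,1-a]$, then*

$$I(Eg)\le E\sqrt{I(g)^2+S_g^2}+C_a\sum_iE|g-g_i|^3.$$

*Proof.* For $c,x\in[a,1-a]$ let $J_c(x)=\sqrt{I(x)^2+(x-c)^2}$. Then $J_c(c)=I(c)$, $J_c'(c)=I'(c)$, and $J_c''(c)=I''(c)+1/I(c)=0$. The third derivative is bounded uniformly in $c$ and $x$, so

$$J_c(x)\ge I(c)+I'(c)(x-c)-C_a|x-c|^3.$$

Take expectations and use the concavity of $I$. For any random $W\in[a,1-a]$,

$$EJ_c(W)\ge I(EW)-C_aE|W-c|^3. \tag{A1}$$

Let $E_j$ denote expectation given $\xi_1,\dots,\xi_j$, and define

$$N_j=\Big\{I(E_jg)^2+\sum_{i\le j}\big(E_j[g-g_i]\big)^2\Big\}^{1/2}.$$

By independence, $c=E_jg_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. The quantity $N_j$ is the Euclidean norm of

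$$\big(J_c(E_jg),\ E_j[g-g_1],\dots,E_j[g-g_{j-1}]\big).$$

Apply Jensen's inequality to this norm under $E_{j-1}$, and apply (A1) to its first coordinate. The norm is increasing and 1-Lipschitz in that nonnegative coordinate, so

$$E_{j-1}N_j\ge N_{j-1}-C_aE_{j-1}\big|E_j[g-g_j]\big|^3.$$

Hence $EN_j\ge EN_{j-1}-C_aE|g-g_j|^3$. Sum over $j$, using $N_0=I(Eg)$ and $N_n^2=I(g)^2+S_g^2$. ∎

**Lemma 2.** *Let $s:\mathbb R\to[0,\infty)$ be bounded and continuous. Consider a sequence of statistics $f$ with proxies such that $E(S_f-s(f))_+^2\to0$ and $M_f\to0$ in probability. If $f$ converges in law to a variable $W$ with distribution function $F$, then*

$$s(t)F'(t)\ge I(F(t))\quad\text{for almost every }t.$$

*Proof.* Let $\Psi:\mathbb R\to[a,1-a]$ be smooth with compactly supported derivative. Put $g=\Psi(f)$ and $g_i=\Psi(f_i)$. For a constant $C$ depending on $\Psi$,

$$S_g\le\big(|\Psi'(f)|+C\min\{M_f,1\}\big)S_f,\qquad \sum_i|g-g_i|^3\le C\min\{M_f,1\}S_f^2.$$

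Since $S_f\le\sup s+(S_f-s(f))_+$, the hypotheses give $E[\min\{M_f,1\}(S_f+S_f^2)]\to0$. Apply Lemma 1, bound the square root by $I(g)+S_g$, and pass to the limit:

$$I(E\Psi(W))\le EI(\Psi(W))+E\big[|\Psi'(W)|s(W)\big]. \tag{A2}$$

Replacing $\Psi$ by $a+(1-2a)\Psi$ and letting $a\downarrow0$ extends (A2) to $\Psi$ with values in $[0,1]$.

Now let $F$ be differentiable at $t$. Choose $\Psi$ equal to one on $(-\infty,t]$ and zero on $[t+h,\infty)$, with $|\Psi'|\le(1+h)/h$. The right side of (A2) is at most

$$\{F(t+h)-F(t)\}\Big\{I(1/2)+\frac{1+h}{h}\max_{[t,t+h]}s\Big\}.$$

As $h\downarrow0$ this tends to $s(t)F'(t)$, while the left side tends to $I(F(t))$. ∎

**Lemma 3.**

*(a) Let $F:\mathbb R\to[0,1]$ be nondecreasing and right-continuous, and neither identically zero nor identically one. If $F'\ge I(F)$ almost everywhere, then $F$ is the distribution function of $q(G)$ for a nondecreasing 1-Lipschitz function $q$.*

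*(b) Let $q$ be such a function, and let $\zeta(x)$ be either $x$ or $2\Phi(x)-1$. Suppose $|E\zeta(q(G))|\le b<\zeta(\kappa)$, and let $\eta$ solve $E\zeta(\min\{G+\eta,\kappa\})=b$. Then*

$$P(|q(G)|\ge\kappa)\le P(|G+\eta|\ge\kappa).$$

*Proof.* (a) For $r>0$ we claim that

$$F(t+r)\ge\Phi\big(\Phi^{-1}(F(t))+r\big). \tag{A3}$$

This is immediate if $F(t)=0$ or $F(t+r)=1$. Otherwise $\Phi^{-1}\circ F$ is finite and nondecreasing on $[t,t+r]$, with derivative at least one almost everywhere. Its increment is therefore at least $r$, which proves the claim.

Inequality (A3) gives $F(-\infty)=0$ and $F(\infty)=1$. Let $q(x)=\inf\{t:F(t)\ge\Phi(x)\}$, so that $q(G)$ has distribution function $F$. By (A3), $F(q(x)+r)\ge\Phi(x+r)$. Hence $q(x+r)\le q(x)+r$.

(b) The map $\eta\mapsto E\zeta(\min\{G+\eta,\kappa\})$ is continuous and strictly increasing. It is negative at zero and tends to $\zeta(\kappa)$. Thus $\eta$ is unique and positive.

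Let $t_+=\inf\{x:q(x)\ge\kappa\}$ and $t_-=\inf\{x:q(-x)\le-\kappa\}$, with $\inf\emptyset=\infty$. Neither equals $-\infty$, because $b<\zeta(\kappa)$. Then

$$P(|q(G)|\ge\kappa)=\Phi(-t_+)+\Phi(-t_-).$$

If $t_+$ is finite, then $q(x)\ge\min\{x+\kappa-t_+,\kappa\}$ for all $x$. Taking expectations of $\zeta$ shows that $\kappa-t_+\le\eta$. By symmetry $\kappa-t_-\le\eta$. The Lipschitz property also gives $t_++t_-\ge2\kappa$.

Put $u=(\kappa-\min\{t_+,t_-\})_+$, so that $u\le\eta$. The smaller of $t_+,t_-$ is at least $\kappa-u$, and the larger is at least $\kappa+u$. The probability is therefore at most $P(|G+u|\ge\kappa)$, which increases in $u\ge0$. ∎

## A2 Validity of half-sampling for independent units

Let $R_i=2B_i-1$. Let $H(B,\xi)\in[0,1]$ be the average of $\mathbf 1\{T<\theta\}+\frac12\mathbf 1\{T=\theta\}$ over any auxiliary randomness. Then $U=E^*H$. The quantity $U_i=E^*[H\mid B_i=0]$ does not depend on $\xi_i$, so the $U_i$ are proxies for $U$. Moreover,

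$$\Delta_i:=U-U_i=E^*[HR_i].$$

**Lemma 4.** *For every data set, $(S_U-I(U))_+^2\le C_0M_U$, where $C_0$ is an absolute constant.*

*Proof.* We may assume $S_U>0$, which implies $0<U<1$. Let $V=\sum_i\Delta_iR_i/S_U$ and $c=\Phi^{-1}(1-U)$. Since $0\le H\le1$,

$$S_U=E^*[HV]\le E^*(V-c)_++cU.$$

We use the Wasserstein form of the Berry–Esseen theorem (Chen, Goldstein and Shao, 2011, Chapter 3). If the $W_i$ are independent and centered with total variance one, and $\chi$ is 1-Lipschitz, then

$$\Big|E\chi\Big(\sum_iW_i\Big)-E\chi(G)\Big|\le C_0\sum_iE|W_i|^3.$$

This gives $E^*(V-c)_+\le E(G-c)_++C_0M_U/S_U$. Also $E(G-c)_++cU=\Phi'(c)=I(U)$. Therefore $S_U(S_U-I(U))\le C_0M_U$, which implies the claim. ∎

**Proof of Theorem 2.** Define $\omega(m)$ as the supremum of $(P(\theta\notin\mathcal C)-A(b))_+$ over all sample sizes, distributions, procedures, and targets with influence at most $m$. It suffices to show that this excess vanishes along any sequence with $m\to0$.

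By passing to subsequences, we may assume that $b\to b_\infty$ and that $U$ converges in law to some $W\in[0,1]$, with distribution function $F$. Then $|E(2W-1)|=b_\infty$. If $b_\infty\ge1-\alpha$, then $A(b)\to1$ and there is nothing to prove.

Otherwise, Lemma 4 lets us apply Lemma 2 with $s=I$. Thus $I(t)F'(t)\ge I(F(t))$ almost everywhere. The function $\tilde F=F\circ\Phi$ therefore satisfies $\tilde F'\ge I(\tilde F)$ almost everywhere. It is not identically zero or one, since either case would give $b_\infty=1$.

By Lemma 3(a), $W$ has the law of $\Phi(q(G))$ for a nondecreasing 1-Lipschitz $q$. By (2), a miss implies that $U$ lies in the closed set $[0,\alpha/2]\cup[1-\alpha/2,1]$. The portmanteau theorem and Lemma 3(b), with $\zeta=2\Phi-1$, give

$$\limsup P(\theta\notin\mathcal C)\le P(|q(G)|\ge\kappa)\le A(b_\infty).$$

Continuity of $A$ completes the proof. ∎

**Numerical values.** The expectation in (3) is at least $2\Phi(\eta/\sqrt2)-1-\alpha\Phi(\eta-\kappa)$. For $\alpha=0.05$, this lower bound is positive at $\eta=0.0023$ and exceeds $0.1$ at $\eta=0.182$. Taylor's theorem gives

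$$P(|G+\eta|\ge\kappa)\le0.05+0.117\eta^2\qquad(0\le\eta\le0.01). \tag{A4}$$

Hence $A(0)<0.050001$. Direct evaluation at $\eta=0.182$ gives $A(0.1)<0.054$.

## A3 Removing the influence condition in the design-based framework

We show that, for every procedure, all influential units lie in a small set that does not depend on the assignment.

Let $\chi_j=(Z_j-\pi_j)/\sqrt{\pi_j(1-\pi_j)}$ and $\chi_Q=\prod_{j\in Q}\chi_j$. These products form an orthonormal basis for functions of $Z$. We use the following consequence of the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10). If $p$ is a linear combination of the $\chi_Q$ with $|Q|\le d$, and all $\pi_j\in[\delta,1-\delta]$, then

$$Ep^4\le(9/\delta)^d(Ep^2)^2. \tag{A5}$$

**Lemma 5.** *There are numbers $m_k\to0$, depending only on $\delta$, with the following property. For every procedure, population, target, and $\pi$, there is a nonrandom set $J$ with $|J|\le k$ and $E\max_{i\notin J}|\Delta_i|\le m_k$.*

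*Proof.* Write $\Delta_i=\sum_Qc_{i,Q}\chi_Q$ and $B_Q=\prod_{j\in Q}B_j$. When $B_j=0$, the function $H$ does not depend on $Z_j$. Therefore

$$c_{i,Q}=E[HR_i\chi_Q]=E[HR_iB_Q\chi_Q].$$

For $i\in Q$ we have $R_iB_Q=B_Q$, so $c_{i,Q}$ equals $c_Q:=E[HB_Q\chi_Q]$.

The functions $B_Q\chi_Q$ and $R_iB_Q\chi_Q$, over all $Q$ and all $i\notin Q$, are mutually orthogonal. Each has squared norm $2^{-|Q|}$. Bessel's inequality gives

$$\sum_Q2^{|Q|}\Big(c_Q^2+\sum_{i\notin Q}c_{i,Q}^2\Big)\le EH^2\le1.$$

Split $\Delta_i=\Delta_i^{\le d}+\Delta_i^{>d}$ according to $|Q|$. The last display implies

$$\sum_iE(\Delta_i^{>d})^2\le\max_{r\ge d+1}r2^{-r}=(d+1)2^{-d-1}, \tag{A6}$$

where the maximum is over integers.

Bessel's inequality for the $R_i$ also gives $\sum_i\Delta_i^2\le1$. Let $J$ contain the $k$ indices with the largest $E\Delta_i^2$, or all indices if $n\le k$. Then $E\Delta_i^2\le1/k$ outside $J$. By (A5),

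$$\sum_{i\notin J}E(\Delta_i^{\le d})^4\le(9/\delta)^d\sum_{i\notin J}(E\Delta_i^2)^2\le(9/\delta)^d/k.$$

Combining this with (A6),

$$E\max_{i\notin J}|\Delta_i|\le\big\{(9/\delta)^d/k\big\}^{1/4}+\big\{(d+1)2^{-d-1}\big\}^{1/2}.$$

Take $d=\lfloor\log k/(2\log(9/\delta))\rfloor$ and call the right side $m_k$. ∎

**Proof of Theorem 1.** Take $J$ from Lemma 5 and condition on $Z_J$. The remaining assignments are independent. Regard the coins $B_J$ as auxiliary randomness. This leaves $\mathcal C$, $U$, and the $\Delta_i$ for $i\notin J$ unchanged.

The conditional median bias is at most $b_k$. By Markov's inequality, the conditional influence is at most $\sqrt{m_k}$, except for values of $Z_J$ with total probability at most $\sqrt{m_k}$. Applying Theorem 2 conditionally gives

$$P(\theta\notin\mathcal C)\le A(b_k)+\omega(\sqrt{m_k})+\sqrt{m_k}.$$

Set $r_k=\omega(\sqrt{m_k})+\sqrt{m_k}$. For the last assertion, let $n\to\infty$ and then $k\to\infty$. ∎

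## A4 Standard errors and interval length

**Proof of Theorem 3.** Let $f=(\hat\tau-E\hat\tau)/\sigma_n$, with proxies $(\hat\tau_{(i)}-E\hat\tau)/\sigma_n$. By the Efron–Stein inequality, $Ef^2\le1+o(1)$. Every subsequence therefore has a further subsequence along which $f$ converges in law to a limit with mean zero. Lemma 2 with $s=1$ and Lemma 3(a) show that this limit is $q(G)$, with $q$ nondecreasing and 1-Lipschitz.

Since $q$ is continuous, $q(0)$ is the unique median of $q(G)$. The medians of $f$ thus converge to $q(0)$. Also $S/\sigma_n\to1$ in probability. The limiting error rate for the median is therefore at most

$$P(|q(G)-q(0)|\ge\kappa)\le P(|G|\ge\kappa)=\alpha.$$

For the mean, apply Lemma 3(b) with $\zeta(x)=x$ and $b=0$. When $\alpha=0.05$, we have $E(G+0.01-\kappa)_+<0.01$. Hence $\eta'<0.01$, and (A4) gives the stated number. ∎

**Proof of Proposition 1.** (a) If $\mathcal C$ contains a point outside $[\theta-r,\theta+r]$, then $P^*(|T-\theta|>r)\ge\alpha/2$. Apply Markov's inequality.

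(b) We have $T-\hat\tau=\sum_iR_i\psi_i+o_P(\sigma_n)$. Given the data, the Lindeberg theorem shows that the law of $\sum_iR_i\psi_i/\sigma_n$ approaches $N(0,1)$ in probability. By Markov's inequality, the remainder is also negligible under $P^*$, in probability. The conditional quantiles of $(T-\hat\tau)/\sigma_n$ therefore converge to those of $G$. ∎

## A5 Derivations for the applications

**Proof of Proposition 2.** At a given site, let $N\sim\mathrm{Bin}(L,1/2)$ count the leaves in the arm opposite the hub. The site is dropped if $N=0$. Otherwise these $N$ leaves are matched to the hub, and the other $L+1-N$ units are matched equally to them.

Before normalization, each of the $N$ leaves has weight $(L+1)/N$, and every other leaf has weight one. The total weight of treated leaves minus that of control leaves is thus $-(2Z_{\rm hub}-1)(N+1)$. The sum of squared leaf weights is $(L+1)^2/N+L-N$.

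The regression is saturated in the $L+1$ covariate values within each arm. So $\hat\tau$ is the average over these values of a difference in weighted cell means. The hub cells contribute zero to both the estimate and its HC0 variance.

By symmetry and the law of large numbers, every leaf cell has total weight $\nu\mu(1+o_P(1))$ for a common $\mu>0$. Its weighted mean outcome is $O_P(\nu^{-1/2})$, because the site outcomes $y_s=\pm1$ sum to zero. With $c=\{(L+1)\mu\nu\}^{-1}$, it follows that

$$\hat\tau=-c\sum_sy_s(2Z_{{\rm hub},s}-1)(N_s+1)\mathbf 1\{N_s\ge1\}+o_P(\nu^{-1/2}),$$

$$\hat V_{\rm HC0}=(1+o_P(1))\,c^2\sum_{s:N_s\ge1}\big\{(L+1)^2/N_s+L-N_s\big\}.$$

The summands in the first line are independent, bounded, and symmetric. The $t$-statistic therefore converges to $N(0,\lambda_L)$, where

$$\lambda_L=\frac{E[(N+1)^2;\,N\ge1]}{E[(L+1)^2/N+L-N;\,N\ge1]}.$$

The numerator is $(L/2+1)^2+L/4-2^{-L}\ge(L+2)^2/4$. For the denominator, use $1/N\le2/(N+1)$ and $E[1/(N+1)]\le2/(L+1)$. It is then at most $4(L+1)+L/2\le\frac92(L+2)$. Hence $\lambda_L\ge(L+2)/18$.

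The same expansion applies when matching is restricted to kept units. It writes $\sqrt\nu\,T$ as a normalized sum of bounded, symmetric, nondegenerate, independent and identically distributed site terms, plus $o_P(1)$. Conditioning on $k$ assignments changes at most $k$ terms. The conditioning event has probability $2^{-k}$, so the remainder stays $o_P(1)$. The conditional limit is the same centered normal law. Thus $b_k\to0$, and Theorem 1 applies. ∎

**Proof of Proposition 3.** Let $p_i=\pi_i/2$, extended by $p_i=p_1$ for $i\le0$. Put $\rho=1-\delta/2$ and $P_{i,l}=\prod_{r=1}^l(1-p_{i-r})\le\rho^l$. The expected number of imputations that use $Y_i(1)$ is

$$a_i=p_i\sum_{l=0}^{i-1}P_{i,l}.$$

Telescoping gives $\sum_{l\ge0}p_{i-l-1}P_{i,l}=1$, so

$$|a_i-1|\le\sum_{l\ge0}\rho^l|p_i-p_{i-l-1}|+\sum_{l\ge i}\rho^l.$$

Summing over $i$ bounds $\sum_i|a_i-1|$ by $C_\delta(1+\sum_i|\pi_{i+1}-\pi_i|)$. The control arm is treated identically. Hence $ET-\theta=o(n^{-1/2})$.

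Now restrict each search for a match to $\ell=\lceil C\log n\rceil$ positions. For large $C$, this changes $T$ with probability at most $n^{-3}$. The restricted version of $nT$ is a sum of bounded $\ell$-dependent terms, with variance at least a constant times $n$.

For such sums, the Kolmogorov distance to normality is $O(\ell^2n/\mathrm{Var}^{3/2})$ (Chen and Shao, 2004, Theorem 2.6), which tends to zero. Fixing $k$ assignments changes at most $k\ell$ terms. It multiplies the probability of a truncation error by at most $\delta^{-k}$. Thus $b_k\to0$, and Theorem 1 applies. ∎

**Proof of Proposition 4.** Fix $k$ and any sequence of events $\{Z_J=z_J\}$ with $|J|\le k$. Each has probability at least $\delta^k$, so the remainder stays $o_P(1)$ conditionally. Conditioning changes only $k$ uniformly negligible summands. By the Lindeberg theorem, the vector converges conditionally to $(W_1,\dots,W_K,D_\infty)\sim N(0,\Sigma)$.

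The map $(w,d)\mapsto\mathrm{sign}(w_{a(d)})$ is bounded, odd, and almost surely continuous under this centered law. Its limiting expectation is therefore zero. Thus $b_k\to0$, and Theorem 1 applies. ∎

## References

Abadie, A., and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74, 235–267.

Abadie, A., and Imbens, G. W. (2008). On the failure of the bootstrap for matching estimators. *Econometrica*, 76, 1537–1557.

Abadie, A., and Spiess, J. (2022). Robust post-matching inference. *Journal of the American Statistical Association*, 117, 983–995.

Bakry, D., and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123, 259–281.

Barthe, F., and Maurey, B. (2000). Some remarks on isoperimetry of Gaussian type. *Annales de l'Institut Henri Poincaré (B)*, 36, 419–434.

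Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability*, 25, 206–214.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Chen, L. H. Y., and Shao, Q.-M. (2004). Normal approximation under local dependence. *Annals of Probability*, 32, 1985–2028.

De, A., Mossel, E., and Neeman, J. (2013). Majority is stablest: Discrete and SoS. *Proceedings of the 45th ACM Symposium on Theory of Computing*.

Deville, J.-C., and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87, 376–382.

Efron, B., and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9, 586–596.

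Hartigan, J. A. (1969). Using subsample values as typical values. *Journal of the American Statistical Association*, 64, 1303–1317.

Hartigan, J. A. (1975). Necessary and sufficient conditions for asymptotic joint normality of a statistic and its subsample values. *Annals of Statistics*, 3, 573–580.

Hartman, E., Hazlett, C., and Sadeghpour, A. (2025). Inference with weights: Residualization produces short, valid intervals for varying estimands and varying resampling processes. arXiv:2507.19607.

Heng, S., Shen, Y., and Guo, Z. (2026). Propensity score propagation: A general framework for design-based inference with unknown propensity scores. arXiv:2601.13150.

Imbens, G. W., and Rubin, D. B. (2015). *Causal Inference for Statistics, Social, and Biomedical Sciences*. Cambridge University Press.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37, 319–357.

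Klosin, S., and Roth, J. (2026). Simple standard errors for complicated (quasi-)experimental designs. arXiv:2610.12674.

Kuchibhotla, A. K., Balakrishnan, S., and Wasserman, L. (2024). The HulC: Confidence regions from convex hulls. *Journal of the Royal Statistical Society, Series B*, 86, 586–622.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Annals of Applied Statistics*, 7, 295–318.

McCarthy, P. J. (1969). Pseudo-replication: Half samples. *Review of the International Statistical Institute*, 37, 239–264.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171, 295–341.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Park, B., and Wager, S. (2026). Neyman jackknife: Design-based variance estimation for causal inference under interference. arXiv:2604.24017.

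Politis, D. N., and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics*, 22, 2031–2050.

Wu, C. F. J. (1990). On the asymptotic properties of the jackknife histogram. *Annals of Statistics*, 18, 1438–1452.
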